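# A short proof of the conditional bound for the subset likelihood ratio statistic in linear instrumental variables regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that Moreira's (2003) conditional distribution bounds the distribution of the subset likelihood ratio statistic in the homoscedastic linear instrumental variables regression model, as stated by Kleibergen (2015). With two included endogenous variables, a change of variables reduces the bound to a comparison of arcs of a circle. With any number of them, it follows from an identity for quadratic polynomials and the Gaussian isoperimetric inequality. Neither argument uses approximations. For two included endogenous variables, we also prove that the test with the estimated conditioning statistic is size correct at every significance level. For more than two, we prove only that the size of this feasible test is at most twice its nominal level.

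## 1 Introduction

Tests of the full vector of structural parameters in the linear instrumental variables (IV) regression model can be made robust to weak instruments, see Anderson and Rubin (1949), Moreira (2003) and Kleibergen (2007). Testing one of several structural parameters is harder, because the others may be weakly identified. Guggenberger et al. (2012) show that the subset Anderson-Rubin (AR) test is size correct. Guggenberger et al. (2019) and Hoekstra and Windmeijer (2026) refine its critical values, and Londschien and Bühlmann (2024) study a subset score test.

Kleibergen (2015), published in revised form as Kleibergen (2021), proposes using Moreira's conditional critical values for the subset likelihood ratio (LR) statistic. We refer to the 2015 version throughout. Its main result, Theorem 6 with Corollary 2, is that Moreira's distribution, evaluated at the smallest eigenvalue of a sample concentration matrix, bounds the conditional null distribution of the subset LR statistic. The argument is given for two included endogenous variables. It expands the difference between the bound and the statistic in three regimes and argues that negative values of this difference are small. The eigenvalue is then replaced by an estimator, whose effect on the size is assessed by further expansions and by simulation.

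We compare probabilities directly, so there is no error term to expand. Given the smallest characteristic root, the subset LR statistic is at most the square of a linear form. With two included endogenous variables, the least favorable linear form can be read off from a density. A refinement of this comparison handles the estimated conditioning statistic. A second short argument proves the conditional bound for any number of included endogenous variables.

One assertion of Kleibergen (2015) is not fully recovered. His Section 5 states, without a proof of size control, that the estimated conditioning statistic can also be used with more than two included endogenous variables. For that test we obtain the bound $2\alpha$ at nominal level $\alpha$.

The reduction to independent normal statistics is that of Moreira (2003) and Kleibergen (2007, 2015). The equation for the smallest root also appears in Londschien (2025). Bounding a subset statistic by evaluating it at a convenient trial value is the device of Guggenberger et al. (2012). Applying isoperimetry to the zero set of an odd function is a classical idea going back to Lévy, see Gromov (2003).

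Section 2 defines the statistics. Section 3 gives the change of variables and the results for two included endogenous variables. Section 4 allows for more of them, Section 5 removes normality, and Section 6 concludes. The proofs are in the Appendix.

We write $P_A=A(A'A)^{-1}A'$ and $M_A=I-P_A$. The Euclidean norm is $|\cdot|$, and $\Phi$ is the standard normal distribution function.

## 2 The model and the subset statistics

The model is

$$y=X\beta+W\gamma+\varepsilon,\qquad X=Z\Pi_X+V_X,\qquad W=Z\Pi_W+V_W.$$

Here $y$ and $X$ are $N\times1$, $W$ is $N\times m_w$ and $Z$ is $N\times k$. Put $m=m_w+1$, $d=k-m$, $V=(V_W:V_X)$ and $\Pi=(\Pi_W:\Pi_X)$. We take $d\ge1$ and return to $d=0$ after Theorem 1.

Until Section 5, $Z$ is fixed with full column rank. The rows of the reduced form errors of $(y:W:X)$ are independent $N(0,\Omega)$ vectors, with $\Omega$ known and positive definite. The hypothesis of interest is $H_0:\beta=\beta_0$. It implies $H^*:\beta=\beta_0,\ \gamma=\gamma_0$, where $\gamma_0$ is the unknown true value.

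**Definition 1.** Let $\mu_1\le\mu_2\le\dots\le\mu_{m+1}$ be the roots of

$$\det\big(\mu\Omega-(y:W:X)'P_Z(y:W:X)\big)=0.$$

The subset AR statistic, the subset LR statistic and the estimated conditioning statistic are

$$\mathrm{AR}=\inf_\gamma\frac{|P_Z(y-W\gamma-X\beta_0)|^2}{(1:-\gamma':-\beta_0)\,\Omega\,(1:-\gamma':-\beta_0)'},\qquad \mathrm{LR}=\mathrm{AR}-\mu_1,\qquad \tilde s=\mu_1+\mu_2-\mathrm{AR}.$$

By interlacing, $\mu_1\le\mathrm{AR}\le\mu_2$, so $\mathrm{LR}$ and $\tilde s$ are non-negative.

**Definition 2.** For independent $Q_1\sim\chi^2(1)$ and $Q\sim\chi^2(d)$, and $r\ge0$, let

$$\mathrm{CLR}(r)=\tfrac12\Big[Q_1+Q-r+\sqrt{(Q_1+Q+r)^2-4rQ}\Big],\qquad \mathrm{CLR}(\infty)=Q_1.$$

For $0<\alpha<1$, the critical value $c_\alpha(r)$ is the $1-\alpha$ quantile of $\mathrm{CLR}(r)$.

Since $\mathrm{CLR}(r)$ is the positive solution $\ell$ of $Q_1/\ell+Q/(r+\ell)=1$, we have

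$$P(\mathrm{CLR}(r)\le c)=F(c,r+c),\qquad F(\ell,z)=P\Big(\frac{Q_1}{\ell}+\frac Qz\le1\Big).\tag{1}$$

Representations of this kind are used by Andrews et al. (2007) and Hillier (2009). The function $F$ is strictly increasing in both arguments and extends continuously to $[0,\infty]^2$. Hence $c_\alpha(r)$ is continuous and decreasing, while $r+c_\alpha(r)$ is increasing.

## 3 Subset LR statistic

We proceed in three steps:

1. We bound $\mathrm{LR}$ by the square of a linear form in a vector whose conditional density is explicit.
2. We find the least favorable linear form, which gives the conditional bound.
3. We show that the same form is least favorable when the conditioning statistic is estimated.

### 3.1 Conditioning on the smallest root under $H^*$

Let $\Sigma$ be the covariance matrix of a row of $(\varepsilon:V)$, and let $\Sigma_{VV.\varepsilon}=\Sigma_{VV}-\sigma_{V\varepsilon}\sigma_{\varepsilon V}/\sigma_{\varepsilon\varepsilon}$. With $\varepsilon=y-X\beta_0-W\gamma_0$, define

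$$\xi=(Z'Z)^{-1/2}Z'\varepsilon\,\sigma_{\varepsilon\varepsilon}^{-1/2},\qquad \Theta=(Z'Z)^{-1/2}Z'\Big[(W:X)-\varepsilon\frac{\sigma_{\varepsilon V}}{\sigma_{\varepsilon\varepsilon}}\Big]\Sigma_{VV.\varepsilon}^{-1/2}.$$

These are jointly normal and uncorrelated, so $\xi\sim N(0,I_k)$ is independent of $\Theta$.

Take a singular value decomposition $\Theta=\mathcal US^{1/2}\mathcal V'$, with $S=\mathrm{diag}(s_1,\dots,s_m)$ and $0<s_1\le\dots\le s_m$. Thus $s_1$ is Kleibergen's $s^2_{\min}$. Given $\Theta$, the statistics

$$\psi=\mathcal U'\xi\sim N(0,I_m),\qquad Q=\xi'M_\Theta\xi\sim\chi^2(d)$$

are independent.

We have $(\xi:\Theta\mathcal V)=(Z'Z)^{-1/2}Z'(y:W:X)T$ for a matrix $T$ with $T'\Omega T=I_{m+1}$. The roots $\mu_j$ are therefore the eigenvalues of

$$G=\begin{pmatrix}\psi'\psi+Q&\psi'S^{1/2}\\ S^{1/2}\psi&S\end{pmatrix}.$$

In these coordinates, the linear combinations of $y-X\beta_0$ and $W$ form a hyperplane. It contains the first coordinate vector, which represents $\varepsilon$. Hence, for a unit vector $v$ that is fixed given $\Theta$,

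$$\mathrm{AR}=\inf_{v'g=0}\rho(g),\qquad \rho(g)=\frac{|\psi-S^{1/2}g|^2+Q}{1+|g|^2}.\tag{2}$$

**Theorem 1.** *Under $H^*$, the root $\mu=\mu_1$ lies in $(0,s_1)$ almost surely. Define*

$$D=S-\mu I_m,\qquad w=S^{1/2}D^{-1/2}\psi,\qquad u=\frac{D^{-1/2}v}{|D^{-1/2}v|},\qquad z=s_1(1+w'S^{-1}w).$$

**a.** *We have $z=s_1Q/\mu$ and*

$$\frac{\psi_1^2}{w_1^2}+\frac Qz=1,\qquad \rho(g)-\mu=\frac{|w-D^{1/2}g|^2}{1+|g|^2}.\tag{3}$$

**b.** *We have $\mathrm{LR}\le(u'w)^2$ and $\mu_2\le s_1+w_1^2\le z$.*

**c.** *Given $(\Theta,\mu)$, the vector $u$ is fixed and the density of $w$ is proportional to*

$$e^{-|w|^2/2}\,z^{d/2}J(w),\qquad J(w)=\frac{1+w'D^{-1}w}{1+w'S^{-1}w}.$$

*When $m=2$, both $z$ and $J$ are non-decreasing functions of $w_1^2$ on each circle $|w|=R$.*

**Proof.** See the Appendix. ∎

If $w_1^2>c$, then $z>s_1+c$, so (3) gives $\psi_1^2/c+Q/(s_1+c)>1$. Therefore

$$P(w_1^2\le c\mid\Theta)\ge F(c,s_1+c).\tag{4}$$

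The case $d=0$ needs none of this. There $Q=\mu_1=0$, and dropping the denominator in (2) bounds $\mathrm{LR}$ by a $\chi^2(1)$ variable. This is then the distribution of $\mathrm{CLR}(r)$ for every $r$.

### 3.2 The conditional bound

**Theorem 2.** *Let $m_w=1$. Under $H^*$, for every $c>0$,*

$$P(\mathrm{LR}\le c\mid\Theta)\ \ge\ F(c,s_1+c).\tag{5}$$

*That is, given $\Theta$, the subset LR statistic is stochastically bounded by $\mathrm{CLR}(s_1)$.*

**Proof.** Condition also on $\mu$ and $|w|$. On the resulting circle, the sets $\{(u'w)^2\le c\}$ and $\{w_1^2\le c\}$ are rotations of each other, so they have the same length. By Theorem 1c, the second set is where the density is lowest, so it has the smaller probability. Now use $\mathrm{LR}\le(u'w)^2$ and (4). ∎

Kleibergen's three conditioning statistics are functions of $\Theta$ and include $s_1$, so (5) implies his Corollary 2. The bound is attained in the limit where $\gamma$ is strongly identified, as measured by

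$$s^*=\min\{g'Sg:\ |g|=1,\ v'g=0\}.$$

**Theorem 3.** *For any $m_w$, consider values of $\Theta$ along which $s^*\to\infty$ and $s_1\to r\in(0,\infty]$. Under $H^*$, $\tilde s\to r$ in probability, and the conditional distribution of $\mathrm{LR}$ converges to that of $\mathrm{CLR}(r)$.*

**Proof.** See the Appendix. ∎

The proof shows that, for fixed $(\psi,Q)$, the pair $(\mathrm{LR},\tilde s)$ reduces to Moreira's statistic and conditioning statistic for one included endogenous variable. This is the sense in which Kleibergen (2015), drawing on Andrews et al. (2006), calls the test efficient.

### 3.3 Estimated conditioning statistic under $H_0$

The eigenvalue $s_1$ depends on $\gamma_0$. The feasible test replaces it by $\tilde s$ and rejects when $\mathrm{LR}>c_\alpha(\tilde s)$. Because $\tilde s+\mathrm{LR}=\mu_2$, equation (1) gives

$$\mathrm{LR}>c_\alpha(\tilde s)\iff F(\mathrm{LR},\mu_2)>1-\alpha.\tag{6}$$

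Theorem 1b bounds both arguments of $F$, so we do not need to study the estimation error $\tilde s-s_1$.

**Theorem 4.** *Let $m_w=1$. Under $H_0$, for every $\alpha\in(0,1)$ and all values of the nuisance parameters,*

$$P(\mathrm{LR}>c_\alpha(\tilde s)\mid\Theta)\le\alpha.$$

**Proof.** See the Appendix. ∎

By Theorem 3, the rejection probability tends to $\alpha$ under strong identification. The size of the test is therefore exactly $\alpha$.

## 4 More included endogenous variables

For general $m$, we condition on $Q$ instead of $\mu_1$. The set of $\psi$ with $\mathrm{LR}\le c$ then contains a neighborhood of the zero set of an odd function. Such a neighborhood is at least as probable as a slab of the same width around a hyperplane through the origin. The slab gives Moreira's distribution.

**Theorem 5.** *Under $H^*$, the bound (5) holds for every $m_w$.*

**Proof.** See the Appendix. ∎

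**Corollary 1.** *Under $H_0$, $P(\mathrm{LR}>c_\alpha(\tilde s)\mid\Theta)\le2\alpha$ for every $m_w$.*

**Proof.** Put $c=c_\alpha(s_1)$, so that $F(c,s_1+c)=1-\alpha$. By (6), rejection requires $\mathrm{LR}>c$ or $\mu_2>s_1+c$. The second event implies $w_1^2>c$. By Theorem 5 and (4), each event has probability at most $\alpha$. ∎

## 5 Weak instrument setting

We now allow for random instruments and non-normal errors. In all statistics, $\Omega$ is replaced by

$$\hat\Omega=(y:W:X)'M_Z(y:W:X)/(N-k),$$

and $\Sigma$ by the implied estimator $\hat\Sigma$.

**Assumption 1.** With $U=(\varepsilon:V)$ and $\Psi=(Z'Z)^{-1/2}Z'U$,

$$U'U/N\to_p\Sigma,\qquad Z'Z/N\to_p\Sigma_Z,\qquad \mathrm{vec}(\Psi)\to_dN(0,\Sigma\otimes I_k),$$

where $\Sigma$ and $\Sigma_Z$ are positive definite. The parameters $\gamma$ and $\Pi$ may depend on $N$ in any way.

These limits hold in the iid homoscedastic model under the usual moment conditions. Since $\Pi$ is unrestricted, every mixture of weak and strong instruments is covered.

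**Corollary 2.** *Under $H_0$ and Assumption 1,*

$$\limsup_NP(\mathrm{LR}>c_\alpha(s_1))\le\alpha,\qquad \limsup_NP(\mathrm{LR}>c_\alpha(\tilde s))\le\begin{cases}\alpha,&m_w=1,\\2\alpha,&m_w\ge2.\end{cases}$$

*Both probabilities tend to $\alpha$ if the smallest singular value of $\sqrt N\,\Pi$ diverges.*

**Proof.** See the Appendix. ∎

The bounds also cover an exogenous $X$ that is a column of $Z$. Then $V_X=0$ and the largest root is infinite. In the normal model, add independent $N(0,\tau^2)$ noise to $X$, keep $y-X\beta_0$ and $Z$ fixed, and let $\tau\to0$. The reciprocals of $\mathrm{AR}$, $\mu_1$, $\mu_2$ and $s_1$ converge, as eigenvalues of a covariance matrix relative to an almost surely positive definite Gram matrix. The rejection regions are open, so Fatou's lemma preserves the bounds. The proof of Corollary 2 also applies, with $V_X$ omitted from Assumption 1, because the column of $X$ contains no noise.

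## 6 Conclusions

Moreira's conditional distribution is a sharp stochastic bound for the subset LR statistic, for any number of included endogenous variables. With two of them, the feasible test has size exactly $\alpha$. With more than two, the arguments given here do not settle whether the factor two in Corollary 1 can be removed.

## Appendix

Theorems 1 and 2 use none of the lemmas below. Lemmas 1–3 serve Theorem 4, and Lemma 4 serves Theorem 5. We use two classical inequalities.

- **Prékopa (1973).** If a function on $\mathbb R^p\times\mathbb R^q$ is log-concave, so is its integral over $\mathbb R^q$.
- **Gaussian isoperimetry** (Sudakov and Tsirelson, 1974; Borell, 1975). If a closed set in $\mathbb R^m$ has standard normal probability at least $1/2$, then the set of points at distance at most $\epsilon$ from it has probability at least $\Phi(\epsilon)$.

**Lemma 1.** **a.** *$F(\sqrt{\ell\ell'},\sqrt{zz'})\ge\sqrt{F(\ell,z)F(\ell',z')}$.*

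**b.** *If $0<\ell\le\ell_0\le z_0$ and $F(\ell,z)\ge F(\ell_0,z_0)$, then $\ell z^d\ge\ell_0z_0^d$.*

**Proof.** **a.** The densities of $\log Q_1$ and $\log Q$ are log-concave. The condition $Q_1/\ell+Q/z\le1$ defines a convex set in the logarithms of its four variables. By Prékopa's theorem, $F$ is log-concave in $(\log\ell,\log z)$.

**b.** Write $F$ as the probability of $\mathcal E=\{\zeta_0^2/\ell+\sum_{i=1}^d\zeta_i^2/z\le1\}$, with independent standard normal $\zeta_i$. Differentiating the normal density with respect to its scale gives

$$\ell\,\partial_\ell F=\tfrac12E[(1-\zeta_0^2)1_{\mathcal E}],\qquad z\,\partial_zF=\tfrac d2E[(1-\zeta_1^2)1_{\mathcal E}].$$

Along the curve $(\ell_0e^{-d\tau},z_0e^\tau)$, $\tau\ge0$, the derivative of $F$ is therefore $\frac d2E[(\zeta_0^2-\zeta_1^2)1_{\mathcal E}]$. This is non-positive: since $\ell\le z$ on the curve, a point of $\mathcal E$ with $\zeta_0^2>\zeta_1^2$ stays in $\mathcal E$ when these two coordinates are swapped. So $F\le F(\ell_0,z_0)$ on the curve, where $\ell z^d=\ell_0z_0^d$. The claim follows because $F$ is strictly increasing in $z$. ∎

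**Lemma 2.** *Let $0\le\kappa\le R^2<\bar z$ and $z(\phi)=\bar z-\kappa\cos^2\phi$. With angles taken modulo $\pi$, let*

$$A_\theta=\{\phi:\ F(R^2\sin^2(\phi-\theta),z(\phi))\le1-\alpha\}.$$

*If $J(\phi)$ is positive and non-decreasing in $\sin^2\phi$, then $\int_{A_\theta}z^{d/2}J\,d\phi\ge\int_{A_0}z^{d/2}J\,d\phi$.*

**Proof.** We may assume that $A_\theta$ is not the whole circle. Then $F(R^2,\bar z)>1-\alpha$, so $A_0=[-\phi_0,\phi_0]$ with $0<\phi_0<\pi/2$. Since $(1_{A_\theta}-1_{A_0})(J-J(\phi_0))\ge0$, it suffices to take $J=1$.

Let $[\bar\phi-\delta,\bar\phi+\delta]$ be the component of $A_\theta$ that contains $\theta$. If $\delta\ge\phi_0$ we are done, because $z$ is lowest on $A_0$. So let $\delta<\phi_0$, and put

$$\tilde z(t)=\sqrt{z(\bar\phi+t)\,z(\bar\phi-t)}.$$

By the inequality of arithmetic and geometric means, it suffices to prove

$$\int_0^\delta\tilde z(t)^{d/2}dt\ge\int_0^{\phi_0}z(\phi)^{d/2}d\phi.\tag{7}$$

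We need two facts about $\tilde z$. First, $F=1-\alpha$ at both ends of the component. The distances from $\theta$ to these ends sum to $2\delta$, so the product of their sines is at most $\sin^2\delta$. Lemma 1a gives

$$F(R^2\sin^2\delta,\tilde z(\delta))\ge1-\alpha=F(R^2\sin^2\phi_0,z(\phi_0)),$$

and Lemma 1b then gives

$$\big(\tilde z(\delta)/z(\phi_0)\big)^d\ge\sin^2\phi_0/\sin^2\delta>1.\tag{8}$$

Second, write $z(\phi)=|a-be^{2i\phi}|^2$, with $(a+b)^2=\bar z$ and $4ab=\kappa$. Then

$$\tilde z(t)=|a^2-2ab\,e^{2i\bar\phi}\cos2t+b^2e^{4i\bar\phi}|.$$

Thus $\bar z-\tilde z(t)$ is a non-negative concave function of $\cos^2t\in[0,1]$. It follows that $\tilde\kappa(t)=(\bar z-\tilde z(t))/\cos^2t$ is non-negative and non-decreasing on $[0,\delta]$.

Now map $t\in[0,\delta]$ onto $\phi\in[0,\phi_0]$ by $\tan\phi=L\tan t$, where $L=\tan\phi_0/\tan\delta>1$. Then

$$\frac{\sin^2\phi}{\sin^2t}=1+(L^2-1)\cos^2\phi,\qquad \frac{\tilde z(t)}{z(\phi)}=1+\omega(t)\cos^2\phi,$$

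with

$$\omega(t)=\frac{\kappa-\tilde\kappa(t)(\cos^2t+L^2\sin^2t)}{z(\phi)}.$$

By (8), $\omega(\delta)>0$. The numerator of $\omega$ is non-increasing and its denominator is non-decreasing, so $\omega(t)\ge\omega(\delta)$.

Also by (8), the inequality $(1+\omega(\delta)x)^d\ge1+(L^2-1)x$ holds at $x=\cos^2\phi_0$. Its two sides agree at $x=0$ and the left side is convex, so it holds for all larger $x$. Taking $x=\cos^2\phi$ gives

$$\Big(\frac{\tilde z(t)}{z(\phi)}\Big)^{d/2}\ge\frac{\sin\phi}{\sin t}\ge\frac{\sin\phi\cos\phi}{\sin t\cos t}=\frac{d\phi}{dt}.$$

This proves (7). ∎

**Lemma 3.** *Let $\Delta_r$ be the triangle $\{(Q_1,Q)\ge0:\ Q_1/c_\alpha(r)+Q/(r+c_\alpha(r))\le1\}$. If $r^*(\cdot)$ is non-negative and non-decreasing, then*

$$P\big((Q_1,Q)\in\Delta_{r^*(Q)}\big)\ge1-\alpha.$$

**Proof.** Every $\Delta_r$ has probability $1-\alpha$. For $r<r'$, the two hypotenuses cross once. Above the value of $Q$ at the crossing $\Delta_{r'}$ is the wider triangle, and below it $\Delta_r$ is. Hence

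$$P(\Delta_{r'}\cap\{Q>q\})-P(\Delta_r\cap\{Q>q\})\ge0\quad\text{for every }q.$$

For a step function $r^*$, the probability in the lemma is $1-\alpha$ plus one such difference for each jump. The general case follows by dominated convergence, since $P(\Delta_r\mid Q)$ is continuous in $r$. ∎

**Lemma 4.** *Fix $0<q<s_1$. For $x\in\mathbb R^m$, let $a\in(0,q]$ solve $a\,(1+x'(S-aI_m)^{-1}x)=q$, and put*

$$f(x)=v'S^{1/2}(S-aI_m)^{-1}x.$$

*Then $f$ is odd and continuous, and $f(x)=0$ implies*

$$(1-q/s_1)\,\mathrm{LR}\le|\psi-x|^2+(\sqrt Q-\sqrt q)^2.$$

**Proof.** On $[0,q]$, the left side of the equation for $a$ increases strictly from $0$ to at least $q$. So $a$ is unique, and it is continuous and even in $x$. Hence $f$ is continuous and odd.

Suppose that $f(x)=0$. Put

$$t=(S-aI_m)^{-1}x,\qquad g=S^{1/2}t,\qquad n=1+|g|^2,\qquad \ell=\rho(g)-\mu.$$

Then $v'g=0$, so $\mathrm{LR}\le\ell$. The equation for $a$ reads $a^2|t|^2=an-q$.

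The quadratic $p(\lambda)=|\psi-(S-\lambda I_m)t|^2$ satisfies

$$p(0)=n(\ell+\mu)-Q,\qquad p(a)=|\psi-x|^2,\qquad p(\mu)\ge(1-\mu/s_1)\,n\ell.$$

The last inequality follows from (3) and $\psi-Dt=(I_m-\mu S^{-1})^{1/2}(w-D^{1/2}g)$. Since $p$ has leading coefficient $|t|^2$,

$$\begin{aligned}p(a)&=\Big(1-\frac a\mu\Big)p(0)+\frac a\mu\,p(\mu)+a(a-\mu)|t|^2\\ &\ge n\Big(1-\frac a{s_1}\Big)\ell-Q-q+\frac{aQ}\mu+\frac{\mu q}a\\ &\ge n\Big(1-\frac a{s_1}\Big)\ell-(\sqrt Q-\sqrt q)^2.\end{aligned}$$

Finally, $n(1-a/s_1)=1-q/s_1+t'St-a^2|t|^2/s_1\ge1-q/s_1$. ∎

**Proof of Theorem 1.** **a.** Almost surely $\psi_1\ne0$ and $Q>0$. For $0\le\lambda<s_1$, the Schur complement of $S-\lambda I_m$ in $G-\lambda I_{m+1}$ is

$$Q-\lambda\big(1+\psi'(S-\lambda I_m)^{-1}\psi\big).$$

It decreases strictly from $Q$ to $-\infty$, and its zero is the smallest eigenvalue $\mu$. Thus

$$Q=\mu(1+\psi'D^{-1}\psi)=\mu(1+w'S^{-1}w).\tag{9}$$

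This gives $Q/z=\mu/s_1=1-\psi_1^2/w_1^2$. It also gives $|\psi|^2+Q=|w|^2+\mu$, so

$$G-\mu I_{m+1}=(w:D^{1/2})'(w:D^{1/2}).\tag{10}$$

Evaluating (10) at $(1:-g')'$ yields the second identity in (3).

**b.** Drop the denominator in that identity and minimize over $v'g=0$. The vectors $D^{1/2}g$ fill the hyperplane orthogonal to $u$, so $\mathrm{LR}\le(u'w)^2$.

The non-zero eigenvalues of (10) are those of $ww'+D$. Hence $\mu_2$ is the smallest eigenvalue of $S+ww'$, and it is at most the diagonal element $s_1+w_1^2$. The bound $s_1+w_1^2\le z$ follows from the definition of $z$.

**c.** By (9), the map $(\psi,Q)\mapsto(w,\mu)$ is a bijection from $\{\psi_1\ne0,\ Q>0\}$ onto $\{w_1\ne0,\ 0<\mu<s_1\}$. The density of $(\psi,Q)$ is proportional to $Q^{d/2-1}e^{-(|w|^2+\mu)/2}$.

First replace $Q$ by $\mu$ at fixed $\psi$. By (9), the Jacobian is

$$\partial Q/\partial\mu=1+w'D^{-1}w=zJ/s_1.$$

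Then replace $\psi$ by $w$, which has a Jacobian that depends only on $\mu$. Since $Q=\mu z/s_1$, the stated density follows.

Now let $m=2$ and increase $w_1^2$ at fixed $|w|$. Then $z$ does not decrease, because $s_1\le s_2$. The ratio $J$ is a weighted average of $1\le k_2\le k_1$, where $k_i=s_i/(s_i-\mu)$ has weight $w_i^2/s_i$ and $1$ has weight one. Its derivative has the sign of $(k_1-J)/s_1-(k_2-J)/s_2$. This is non-negative, since $k_1-J\ge\max(0,k_2-J)$. ∎

**Proof of Theorem 3.** Fix $(\psi,Q)$. In the coordinates $h=S^{1/2}g$, the $\mu_j$ are the eigenvalues of the quadratic form $|a_0\psi-h|^2+a_0^2Q$ relative to $a_0^2+h'S^{-1}h$. The statistic $\mathrm{AR}$ is the smallest such eigenvalue on $e'h=0$, where $e=S^{-1/2}v/|S^{-1/2}v|$. The first form is fixed and positive definite, so the reciprocals of these eigenvalues are continuous in $(S^{-1},e)$.

On $e'h=0$ we have $h'S^{-1}h\le|h|^2/s^*$. Every limit point of $(S^{-1},e)$ therefore has the form $(\bar e\bar e'/r,\bar e)$. Put $Q_1=(\bar e'\psi)^2$, which is $\chi^2(1)$ and independent of $Q$. In the limit, the components of $h$ orthogonal to $\bar e$ can be minimized out. This leaves $\mathrm{AR}=Q_1+Q$, and $\mu_1,\mu_2$ are the eigenvalues of

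$$\begin{pmatrix}Q_1+Q&\sqrt{rQ_1}\\ \sqrt{rQ_1}&r\end{pmatrix},$$

with $\mu_1=Q$ and $\mu_2=\infty$ when $r=\infty$. Hence $\tilde s=r$ and $\mathrm{LR}=\mathrm{CLR}(r)$ at every limit point. ∎

**Proof of Theorem 4.** All probabilities are conditional on $\Theta$. By (6) and Theorem 1b, rejection implies $F((u'w)^2,z)>1-\alpha$.

Condition on $\mu$ and $|w|=R$. Write $w=R(\sin\phi,\cos\phi)'$ and $u=(\cos\theta,-\sin\theta)'$, so that

$$u'w=R\sin(\phi-\theta),\qquad z=s_1+R^2-(1-s_1/s_2)R^2\cos^2\phi.$$

By Theorem 1c, Lemma 2 applies to the density of $\phi$. Integrating over $\mu$ and $R$ gives

$$P(\mathrm{LR}>c_\alpha(\tilde s))\le P\big(F(w_1^2,z)>1-\alpha\big).$$

To bound the right side, condition on $\psi_2\ne0$ instead. We have $z=w_1^2+r(\mu)$, where

$$r(\lambda)=s_1\Big(1+\frac{\psi_2^2}{s_2-\lambda}\Big).$$

The function $H(\lambda)=\lambda\,[r(\lambda)+c_\alpha(r(\lambda))]$ increases continuously from $0$ to $\infty$ on $(0,s_2)$. Put $\mu^*=H^{-1}(s_1Q)$ and $r^*=r(\mu^*)$, which is an increasing function of $Q$.

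If $F(w_1^2,z)>1-\alpha$, then $w_1^2>c_\alpha(r(\mu))$. Thus $s_1Q=\mu z>H(\mu)$, so $\mu<\mu^*$. It follows that

$$z>s_1Q/\mu^*=r^*+c_\alpha(r^*),\qquad w_1^2=z-r(\mu)>c_\alpha(r^*).$$

By (3), $(\psi_1^2,Q)\notin\Delta_{r^*}$. By Lemma 3, this event has probability at most $\alpha$. ∎

**Proof of Theorem 5.** Condition on $\Theta$ and on $Q<s_1+c$. Apply Lemma 4 with $q=Qs_1^2/(s_1+c)^2<s_1$. It shows that $\mathrm{LR}\le c$ whenever $\psi$ is within distance $\epsilon$ of a zero of $f$, where

$$\epsilon^2=c\Big(1-\frac q{s_1}\Big)-(\sqrt Q-\sqrt q)^2=c\Big(1-\frac Q{s_1+c}\Big).$$

Since $f$ is odd, the closed sets $\{f\ge0\}$ and $\{f\le0\}$ each have probability at least $1/2$. By Gaussian isoperimetry, $\psi$ is within $\epsilon$ of both with probability at least $2\Phi(\epsilon)-1$. In that event, by continuity, $f$ has a zero in the closed ball of radius $\epsilon$ around $\psi$. Therefore

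$$P(\mathrm{LR}\le c\mid\Theta,Q)\ge2\Phi(\epsilon)-1=P\Big(\frac{Q_1}c+\frac Q{s_1+c}\le1\ \Big|\ \Theta,Q\Big).$$

The last probability is zero when $Q\ge s_1+c$. Integrating over $Q$ gives (5). ∎

**Proof of Corollary 2.** By Skorokhod's representation, we can enlarge the probability space so that $\Psi-\Psi^\circ\to_p0$, with $\mathrm{vec}(\Psi^\circ)$ exactly $N(0,\Sigma\otimes I_k)$. The statistics are functions of $\hat\Sigma\to_p\Sigma$ and

$$A=(Z'Z)^{-1/2}Z'(\varepsilon:W:X)=(Z'Z)^{1/2}(0:\Pi)+\Psi.$$

Mark with $\circ$ their counterparts computed from $\Sigma$ and $A^\circ=(N\Sigma_Z)^{1/2}(0:\Pi)+\Psi^\circ$. These follow the normal model.

We have $A=(I_k+o_p(1))A^\circ+o_p(1)$. Hence, uniformly in $b\ne0$,

$$\frac{|Ab|}{\sqrt{b'\hat\Sigma b}}=(1+o_p(1))\frac{|A^\circ b|}{\sqrt{b'\Sigma b}}+o_p(1).$$

By the min-max principle, the same relation holds for $\sqrt{\mathrm{AR}}$, $\sqrt{\mu_1}$ and $\sqrt{\mu_2}$. It also holds for $\sqrt{s_1}$, because the first column of $A$ is $O_p(1)$ and so

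$$\Theta=(I_k+o_p(1))\,\Theta^\circ\,(I_m+o_p(1))+o_p(1).$$

Since $\mu_1^\circ\le\mathrm{AR}^\circ\le|\xi^\circ|^2=O_p(1)$, we get $\mathrm{LR}-\mathrm{LR}^\circ\to_p0$. The function $F$ is uniformly continuous on the compact space $[0,\infty]^2$. Thus $F(\mathrm{LR},s_1+\mathrm{LR})$ and $F(\mathrm{LR},\mu_2)$ differ from their normal counterparts by $o_p(1)$.

Now apply Theorems 4 and 5 and Corollary 1 at a level $\alpha'>\alpha$, and let $\alpha'\downarrow\alpha$. The last statement follows from Theorem 3 with $r=\infty$. ∎
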